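# Stable Saturation in Linear Optimization without Quasipolyhedrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint of a linear optimization problem in $\mathbb R^n$ is stably saturated if it is binding at some optimal solution for every cost vector near the nominal one. Goberna, Jornet and Molina showed that, for quasipolyhedral feasible sets, this amounts to strong saturation and boundedness of the optimal set. We give a necessary and sufficient condition, with the exact radius of stability, for every nonempty closed convex feasible set. We also determine the sets for which their criterion holds for all costs and all linear representations. For compact feasible sets, we describe all the sets of costs on which a constraint defining a proper face can be saturated. For rational convex quadratic systems with a given rational Slater point and optimal solution, deciding stable saturation of a linear constraint is polynomial with at most one nonlinear constraint, coNP-hard with two, and $\forall\mathbb R$-complete in general. Finally, we characterize the persistence of saturation under uniformly small perturbations of all the data.

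## 1. Introduction

Many constraints of a linear optimization model have no influence on its solution, and the task of recognizing those that do has a long history (Refs. 1-2). When the costs are uncertain, such a diagnosis is useful only if it survives small errors. This paper is about the constraints that stay active at optimality under these errors.

Consider the consistent problem

$$\text{(P)}\qquad \inf\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\quad t\in T,$$

where $c\in\mathbb R^n\setminus\{0_n\}$ and $T$ is arbitrary. Its feasible set, optimal set and value are $F$, $F^*$ and $v(\mathrm P)$. Replacing $c$ by $\tilde c$ gives a problem $\mathrm P(\tilde c)$ with optimal set $F^*(\tilde c)$. For $s\in T$, put $H_s=\{x\mid a_s'x=b_s\}$ and $G_s=F\cap H_s$.

Following Ref. 3, constraint $s$ is *saturated* if $F^*\cap H_s\ne\emptyset$, and *strongly saturated* if $\emptyset\ne F^*\subset H_s$. It is *stably saturated* if its *radius*

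$$\rho_s=\sup\{\varepsilon\ge0\mid s\text{ is saturated in }\mathrm P(\tilde c)\text{ whenever }\|\tilde c-c\|<\varepsilon\}$$

is positive. The norm is Euclidean.

Goberna, Jornet and Molina (Ref. 3, Proposition 5.1) proved that a stably saturated constraint is strongly saturated and that $F^*$ is then nonempty and bounded. They proved the converse when $F$ is *quasipolyhedral*, that is, when its nonempty intersections with polytopes are polytopes. We call this equivalence the *basic criterion*. They also settled the case of a strongly unique solution (Ref. 3, Proposition 5.3). These hypotheses exclude the usual situation in semi-infinite programming, where the solution moves along a curved face.

In Section 3 we remove all hypotheses on $F$ and prove that $\rho_s=\max\{0,\min\{r,\delta_s\}\}$, where

$$r=\inf_{d\in O^+F,\ \|d\|=1}c'd,\qquad \delta_s=\inf_{x\in(\operatorname{ext}F)\setminus G_s}\ \sup_{y\in G_s}\frac{c'(x-y)}{\|x-y\|}.\tag{1}$$

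Here $O^+F$ is the recession cone and $\operatorname{ext}F$ is the set of extreme points.

Section 4 finds the exact range of the basic criterion. It holds for all costs and all representations of $F$ if and only if $F+K$ is a polyhedron for every polyhedral cone $K$ with $O^+F\setminus\{0_n\}\subset\operatorname{int}K$.

The next two sections show what happens outside this range. Section 5 lists all possible saturation regions of a proper face of a compact feasible set. For $n\ge3$, a constraint can be strongly saturated for a proportion of the costs arbitrarily close to one, yet stably saturated for none. Section 6 gives the complexity results stated in the abstract. Section 7 allows all the data to vary, in which case a simple criterion is again valid for every $F$.

Several earlier results are close to ours. Constraints that are saturated in every solvable problem on $F$ were characterized in Ref. 4, and Proposition 3.1 is a counterpart for a prescribed open convex set of costs. Stable saturation is also related to the identification of active constraints (Ref. 5) and to the identifiable sets of Drusvyatskiy and Lewis (Ref. 6). The description of $\rho_s$ by normal cones in (2) is a quantitative form of their definition. Lewis and Tian (Ref. 7, Theorem 2.6) used Ekeland's principle to prove local linear growth away from an identifiable set. Our proof of Proposition 3.1 adapts that idea, and convexity turns it into a global equivalence with the exact constant.

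When $G_s=F^*$, the quotient in (1) leads to the weak sharp minima of Burke and Ferris (Ref. 8). For a unique optimal vertex of a 0/1 polytope, (1) is the known stability radius; see Ref. 9, Lemma 2.2, and the sources given there. One step of Proposition 4.2 is, in substance, Durier's characterization of locally polyhedral functions by the local inclusion of their subdifferentials (Ref. 10). We know of no earlier version of Propositions 5.1, 6.1, 6.2 and 7.1.

## 2. Preliminaries

For $X\subset\mathbb R^n$ we write $X^0=\{d\mid u'd\ge0\text{ for all }u\in X\}$, and $\operatorname{dist}(x,X)$ is the distance from $x$ to $X$. If $X$ is open, every nonzero $d\in X^0$ satisfies $u'd>0$ for all $u\in X$. We use $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

The open ball with center $c$ and radius $\varepsilon$ is $B_\varepsilon$, and $h(x)=a_s'x-b_s$ is the slack of constraint $s$. We admit the cost $0_n$, with $F^*(0_n)=F$. This does not affect $\rho_s$.

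For $x\in F$, let $N(x)=\{\tilde c\mid x\in F^*(\tilde c)\}$. The constraint system is *locally Farkas-Minkowski* (LFM) if

$$N(x)=\operatorname{cone}\{a_t\mid a_t'x=b_t\}\quad\text{for all }x\in F;$$

see Ref. 11. Every $F$ has an LFM representation, namely the system of all inequalities valid on $F$.

Define the open convex set

$$\Omega=\{\tilde c\mid \tilde c'd>0\text{ for all }d\in O^+F\setminus\{0_n\}\}.$$

We use three standard facts.

(A) $F^*(\tilde c)$ is nonempty and bounded if and only if $\tilde c\in\Omega$. In that case the sublevel sets of $\tilde c'x$ in $F$ are compact (Ref. 12, Section 27), and $F^*(\tilde c)$ is the convex hull of extreme points of $F$.

(B) If $c^k\to c\in\Omega$ and $x^k\in F^*(c^k)$, then $\{x^k\}$ is bounded and its cluster points lie in $F^*$. Indeed, unboundedness would produce a unit vector $d\in O^+F$ with $c'd\le0$.

(C) In a solvable linear program with finitely many constraints, the excess cost of a feasible point is at least a fixed positive multiple of its distance to the optimal set (Hoffman's bound, Ref. 13).

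## 3. Characterization

We first consider an arbitrary open convex set of costs.

**Proposition 3.1.** Let $C\subset\mathbb R^n$ be nonempty, open and convex. The following statements are equivalent:

(i) Constraint $s$ is saturated in $\mathrm P(\tilde c)$ for all $\tilde c\in C$.

(ii) $C\subset\Omega$ and $F^*(\tilde c)\subset G_s$ for all $\tilde c\in C$.

(iii) $C\subset\Omega$ and $F\subset G_s+C^0$.

(iv) $C\subset\Omega$ and $\operatorname{ext}F\subset G_s+C^0$.

**Proof.** (i)⇒(ii). This is the argument of Ref. 3. Solvability gives $O^+F\subset C^0$, so $C\subset\Omega$ because $C$ is open. Suppose that $\tilde c\in C$ and $x\in F^*(\tilde c)\setminus G_s$. For all $y\in G_s$ and $\theta>0$,

$$(\tilde c-\theta a_s)'(y-x)=\tilde c'(y-x)+\theta h(x)>0.$$

Thus $s$ is not saturated for the cost $\tilde c-\theta a_s$, which belongs to $C$ for small $\theta$. This contradicts (i).

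(ii)⇒(iii). Fix $x\in F$ and $c^0\in C$. Write $C$ as an increasing union of compact convex sets $C_k$ containing $c^0$, and put

$$\varphi_k(y)=\max_{\tilde c\in C_k}\tilde c'(y-x).$$

Since $\varphi_k(y)\ge(c^0)'(y-x)$, fact (A) shows that $\varphi_k$ attains its minimum over $F$ at some $y^k$. Some subgradient of $\varphi_k$ at $y^k$ then belongs to $N(y^k)$ (Ref. 12, Theorem 27.4). All subgradients of $\varphi_k$ lie in $C_k$, so (ii) gives $y^k\in G_s$.

Moreover, $\varphi_k(y^k)\le\varphi_k(x)=0$, that is, $x-y^k\in C_k^0$. In particular, all $y^k$ lie in the compact set $\{y\in F\mid (c^0)'y\le(c^0)'x\}$. Any cluster point $y$ satisfies $y\in G_s$ and $x-y\in C^0$.

(iii)⇒(iv) is trivial.

(iv)⇒(i). Given $\tilde c\in C$, take $x\in F^*(\tilde c)\cap\operatorname{ext}F$ and write $x=y+d$, with $y\in G_s$ and $d\in C^0$. If $d\ne0_n$, then $\tilde c'y<\tilde c'x$, which is impossible. Hence $x\in G_s$. □

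**Proposition 3.2.** For every consistent problem P and every $s\in T$,

$$\rho_s=\max\{0,\min\{r,\delta_s\}\}=\max\Big\{0,\min\Big\{r,\inf_{x\in F\setminus G_s}\operatorname{dist}(c,N(x))\Big\}\Big\}.\tag{2}$$

The first equality remains true if $\operatorname{ext}F$ is replaced by $F$ in (1). In particular, $s$ is stably saturated if and only if $F^*$ is nonempty and bounded and there is $\varepsilon>0$ such that, for every extreme point $x$ of $F$,

$$c'y+\varepsilon\|x-y\|\le c'x\quad\text{for some }y\in G_s.\tag{3}$$

**Proof.** Apply Proposition 3.1 to $C=B_\varepsilon$. We have $B_\varepsilon^0=\{d\mid c'd\ge\varepsilon\|d\|\}$, and $B_\varepsilon\subset\Omega$ if and only if $\varepsilon\le r$.

The inclusion $\operatorname{ext}F\subset G_s+B_\varepsilon^0$ is condition (3). It implies $\varepsilon\le\delta_s$, and it is implied by $\varepsilon<\delta_s$. This proves the first equality. Statement (iii) gives the version with $F$ in the same way.

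Statement (ii) says that $\varepsilon\le r$ and that $B_\varepsilon\cap N(x)=\emptyset$ for all $x\in F\setminus G_s$. This proves the second equality. Finally, $r>0$ if and only if $c\in\Omega$. □

**Corollary 3.1.** Let $s$ be strongly saturated and let $F^*$ be bounded. If no point of $F^*$ is a limit of extreme points of $F$ lying outside $H_s$, then $s$ is stably saturated.

**Proof.** Otherwise there are costs $c^k\to c$ in $\Omega$ for which $s$ is not saturated. Extreme optimal solutions of $\mathrm P(c^k)$ lie outside $H_s$, and by (B) they have a cluster point in $F^*$. □

A quasipolyhedral set has finitely many extreme points in each bounded region. Thus Corollary 3.1 contains the converse statement in Proposition 5.1 of Ref. 3.

**Example 3.1.** Consider the constraint $x_3\ge0$, with index $s$, together with

$$x_3-x_1\cos t-x_2\sin t\ge-1,\qquad t\in[0,2\pi].$$

Let $c=(u,\tau)\in\mathbb R^2\times\mathbb R$, with $\tau>\|u\|>0$. The set $F$ is not quasipolyhedral, and the optimal solution is not strongly unique, so the sufficient conditions of Ref. 3 do not apply. All extreme points of $F$ lie in the disc $G_s$. Hence $\delta_s=+\infty$ and $\rho_s=r=(\tau-\|u\|)/\sqrt2$.

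## 4. Range of the Basic Criterion

For $c\in\Omega\setminus\{0_n\}$, define

$$\alpha(c)=\inf_{x\in F\setminus F^*}\frac{c'x-v(\mathrm P)}{\operatorname{dist}(x,F^*)}.$$

The set $F^*$ is a set of weak sharp minima when $\alpha(c)>0$.

**Proposition 4.1.** Let $F^*$ be nonempty and bounded. Every strongly saturated constraint satisfies $\rho_s\ge\alpha(c)$. If the system is LFM, equality holds for at least one strongly saturated constraint.

**Proof.** Take $x^*\in F^*$ and a unit vector $d\in O^+F$, if there is one. The quotient defining $\alpha(c)$, evaluated at $x^*+\theta d$, tends to $c'd$ as $\theta\to\infty$. Hence $\alpha(c)\le r$.

Now adjoin the redundant constraint $c'x\ge v(\mathrm P)$, whose face is $F^*$. By Proposition 3.2, with $F$ in place of $\operatorname{ext}F$, its radius is $\min\{r,\alpha(c)\}=\alpha(c)$. By Proposition 3.1, for $\varepsilon>0$,

$$\varepsilon\le\alpha(c)\iff\emptyset\ne F^*(\tilde c)\subset F^*\ \text{ for all }\tilde c\in B_\varepsilon.\tag{4}$$

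The first assertion follows.

If the system is LFM, write $c=\sum_{t\in I}\lambda_ta_t$, where $I$ is a nonempty finite set of indices active at $x^*$ and all $\lambda_t>0$. Then

$$c'x-v(\mathrm P)=\sum_{t\in I}\lambda_t(a_t'x-b_t),$$

so $F^*=\bigcap_{t\in I}G_t$ and every $t\in I$ is strongly saturated. If $0<\varepsilon\le\min_{t\in I}\rho_t$, Proposition 3.1(ii) yields the right-hand side of (4). Therefore $\min_{t\in I}\rho_t\le\alpha(c)$. □

We say that a system *obeys the basic criterion* if, for every nonzero cost with a nonempty bounded optimal set, all its strongly saturated constraints are stably saturated.

**Proposition 4.2.** For a nonempty closed convex set $F$, the following statements are equivalent:

(i) Every linear representation of $F$ obeys the basic criterion.

(ii) Some LFM representation of $F$ obeys the basic criterion.

(iii) $\alpha(c)>0$ for all $c\in\Omega\setminus\{0_n\}$.

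(iv) $F+K$ is a polyhedron for every polyhedral convex cone $K$ such that $O^+F\setminus\{0_n\}\subset\operatorname{int}K$.

In particular, a compact $F$ has these properties if and only if it is a polytope.

**Proof.** LFM representations exist, so (i)⇒(ii). Proposition 4.1 gives (ii)⇒(iii)⇒(i).

(iv)⇒(iii). Choose a polytope $C\subset\Omega$ with $c\in\operatorname{int}C$, and let $K=C^0$. A nonzero $d\in O^+F$ has positive product with each vertex of $C$, so $d\in\operatorname{int}K$. Thus $F+K$ is a polyhedron. Since $c'd>0$ on $K\setminus\{0_n\}$, the minimizers of $c'x$ over $F+K$ form exactly the set $F^*$. Now (C) gives $\alpha(c)>0$.

(iii)⇒(iv). By (4), each $c\in\Omega$ has an open neighborhood $U(c)\subset\Omega$ such that

$$F^*(\tilde c)\subset F^*(c)\quad\text{for all }\tilde c\in U(c).\tag{5}$$

For $c=0_n$ this is trivial.

We claim that $E=F^*(c)$ is a polytope for every $c\in\Omega$, and we argue by induction on $\dim E$. The case $\dim E=0$ is clear. Otherwise, let $\Sigma$ be the unit sphere of the subspace parallel to $E$, and take $\theta>0$ with $c+\theta\Sigma\subset U(c)$.

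For $u\in\Sigma$, (5) shows that $E_u=F^*(c+\theta u)$ is the set of minimizers of $u'x$ over $E$. It is a proper face of $E$, hence a polytope by the induction hypothesis. The sets $E_u$ cover the relative boundary of $E$. Applying (5) at $c+\theta u$, we get $E_{\tilde u}\subset E_u$ for all $\tilde u\in\Sigma$ near $u$. Since $\Sigma$ is compact, finitely many $E_u$ already cover the relative boundary. The compact set $E$ is their convex hull, and the claim follows.

Let $K$ be as in (iv). A nonzero element of $K^0$ is positive on $\operatorname{int}K$, so it belongs to $\Omega$. Cover the unit vectors of $K^0$ by finitely many sets $U(c^i)$. Let $\Pi\subset F$ be the convex hull of the polytopes $F^*(c^i)$ and one further point of $F$.

By (5), every $\tilde c\in K^0$ attains its minimum over $F$ in $\Pi$. Consequently no point of $F$ can be strictly separated from the polyhedron $\Pi+K$. Thus $F\subset\Pi+K$, and $F+K=\Pi+K$.

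For the last assertion, take $K=\{0_n\}$ in (iv); the converse is clear. □

**Example 4.1.** A quasipolyhedral set $Q$ satisfies (i), and hence (iv). Let $D$ be any closed convex cone and $F=\operatorname{cl}(Q+D)$. If $K$ is as in (iv), then $O^+Q\subset O^+F$ and $D\subset K$, so $F+K=Q+K$ is a polyhedron. The basic criterion therefore holds, for instance, on the sum of a polytope and a second-order or semidefinite cone.

**Corollary 4.1.** Let $F$ be arbitrary and let $G_s$ be quasipolyhedral, as happens when $G_s\neq\emptyset$ and $\dim G_s\le1$. Then $s$ is stably saturated if and only if it is strongly saturated, $F^*$ is bounded and $\alpha(c)>0$.

**Proof.** Sufficiency follows from Proposition 4.1. Conversely, let $s$ be stably saturated. For $\tilde c$ near $c$, the set $F^*(\tilde c)$ is nonempty and bounded, and it equals the set of minimizers of $\tilde c'x$ over $G_s$. Since $G_s$ satisfies Proposition 4.2(iii), property (5) holds for $G_s$. Hence $F^*(\tilde c)\subset F^*$ for $\tilde c$ near $c$, and (4) gives $\alpha(c)>0$. □

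The hypothesis on $G_s$ cannot be dropped: in Example 3.1 we have $\alpha(c)=0<\rho_s$.

## 5. Saturation Regions

The *saturation region* of a constraint is the set of costs for which it is saturated. Stable saturation means that $c$ is interior to this region. The next result shows that the region has no structure beyond the obvious one. The cones in this section need not be convex.

**Proposition 5.1.** Let $n\ge2$, $a\ne0_n$ and $S\subset\mathbb R^n$. The following statements are equivalent:

(i) $S$ is the saturation region of a constraint with $a_s=a$, in a system whose feasible set is compact and satisfies $\emptyset\ne G_s\ne F$.

(ii) $S$ is a closed cone containing $0_n$, with $S+\mathbb R_+a\subset S$ and $-a\notin S$.

In (i), the system can be chosen LFM, with compact index set, continuous coefficients and a Slater point.

**Proof.** (i)⇒(ii). The set $S$ consists of the costs whose minima over $F$ and $G_s$ agree, so it is a closed cone containing $0_n$. If $\tilde c\in S$ and $\theta>0$, a point of $F^*(\tilde c)\cap G_s$ is strictly better than every point of $F\setminus G_s$ for the cost $\tilde c+\theta a$. Thus

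$$s\text{ is strongly saturated in }\mathrm P(\tilde c+\theta a).\tag{6}$$

Finally, $-a\notin S$ because $G_s\ne F$.

(ii)⇒(i). After a rotation and a scaling, $a$ is the last coordinate vector. Write points as $(y,h)$ and costs as $(u,\tau)$, with $y,u\in\mathbb R^{n-1}$. There is $\mu\ge1$ such that $\tau\ge-\mu\|u\|$ on $S$, since otherwise $-a$ would be a limit of elements of $S$. Define

$$F=\big\{(y,h)\ \big|\ 0\le h\le1,\ \ \|y\|\le1+\sqrt h,\ \ u'y+\tau h\ge-\|u\|\ \text{ for all }(u,\tau)\in S\big\},$$

and let constraint $s$ be $h\ge0$. The set $F$ is compact and convex, and $G_s=\{(y,0)\mid\|y\|\le1\}$. Moreover $(0,1/\mu)\in F$, so $F$ has interior points.

The minimum of the cost $(u,\tau)$ over $G_s$ is $-\|u\|$. Hence $s$ is saturated for every cost in $S$.

Now let $(u^0,\tau_0)\notin S$. If $u^0=0$, then $\tau_0<0$, and the point $(0,1/\mu)$ shows that $s$ is not saturated. Otherwise we may assume $\|u^0\|=1$. Since $S$ is closed, there are $\theta>\tau_0$ and $\eta>0$ such that $(u,\theta u'u^0)\notin S$ for all unit vectors $u$ with $1-u'u^0<\eta$. Consider

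$$x(h)=\big(-(1+\theta h)u^0,\ h\big).$$

We show that $x(h)\in F$ for small $h>0$. The first two conditions defining $F$ hold for small $h$, and those with $u=0$ hold because then $\tau\ge0$. For $(u,\tau)\in S$ with $\|u\|=1$, we need

$$(1-u'u^0)+h(\tau-\theta u'u^0)\ge0.\tag{7}$$

If $1-u'u^0<\eta$, then $S+\mathbb R_+a\subset S$ forces $\tau>\theta u'u^0$, and (7) holds. For the remaining $u$, the left-hand side is at least $\eta-h(\mu+|\theta|)$, which is positive for small $h$.

The cost $(u^0,\tau_0)$ takes the value $-1+h(\tau_0-\theta)<-1$ at $x(h)$. So $s$ is not saturated for this cost.

For the last assertion, represent $F$ by the inequalities $t'x\ge\min_{z\in F}t'z$, with $\|t\|=1$. These include constraint $s$. □

**Example 5.1.** Let $n\ge3$. Take a nonempty closed nowhere dense subset $Z$ of the unit sphere of $\mathbb R^{n-1}$ and a number $\mu>0$. The set

$$S=\{(u,\tau)\mid u\in\mathbb R_+Z,\ \tau\ge-\mu\|u\|\}$$

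satisfies (ii) and has empty interior. The corresponding constraint is therefore stably saturated for no cost. By (6), it is strongly saturated whenever $u\in\mathbb R_+Z$ and $\tau>-\mu\|u\|$, and all optimal sets are nonempty and bounded.

The set $Z$ can have almost full measure, and $\mu$ can be arbitrarily large. Hence, for every $\eta>0$, the basic criterion can give the wrong answer for a proportion $1-\eta$ of all unit cost vectors, with one fixed constraint.

With $Z$ finite and $\mu$ large, $S$ contains any prescribed finite set of costs that includes no negative multiple of $a$. Saturation for such a set of test costs therefore cannot, by itself, certify stability.

## 6. Complexity

In this section,

$$F=\{x\mid f_i(x)\le0,\ i\in I\},$$

where $I$ is finite and each $f_i$ is a convex polynomial of degree at most two. Constraint $s$ is one of the affine constraints. Replacing each nonlinear constraint by its tangent inequalities gives a problem of the form P.

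We assume that there is a Slater point $\hat x$, with $f_i(\hat x)<0$ for all $i$. The Karush-Kuhn-Tucker theorem then gives

$$N(x)=\Big\{-\sum_{i\in I}\lambda_i\nabla f_i(x)\ \Big|\ \lambda_i\ge0,\ \lambda_if_i(x)=0\Big\}.\tag{8}$$

Suppose first that $F=\{x\in Q\mid f(x)\le0\}$, where the polyhedron $Q$ is defined by the affine constraints. If there is no nonlinear constraint, take $f\equiv-1$. Given $x^*\in F^*$, write

$$f(x)=f(x^*)+g'(x-x^*)+(x-x^*)'M(x-x^*),$$

with $M$ symmetric and positive semidefinite. The set of multipliers

$$\Lambda=\{\lambda\ge0\mid\lambda f(x^*)=0,\ x^*\text{ minimizes }(c+\lambda g)'x\text{ over }Q\}$$

is nonempty and compact by Slater's condition. Let $\bar\lambda=\max\Lambda$, and let $R$ be the set of minimizers of $(c+\bar\lambda g)'x$ over $Q$. Let $L$ be the optimal set of the linear program

$$\min\ c'x\quad\text{s.t.}\quad x\in Q,\quad f(x^*)+g'(x-x^*)\le0.$$

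This program has value $v(\mathrm P)$, and $F^*\subset L$.

**Proposition 6.1.** In this setting, with $F^*$ nonempty and bounded, $s$ is stably saturated if and only if at least one of the following conditions holds:

(a) $R\subset H_s$.

(b) $L\subset H_s$, and $M(x-x^*)=0_n$ for all $x\in L$.

**Proof.** Under (b), we have $L\subset F$, so $L=F^*$. Applying (C) to the linear program gives $\alpha(c)>0$, and $s$ is stably saturated by Proposition 4.1.

Assume (a), and suppose that $\rho_s=0$. By (2), there are $c^k\to c$ and $x^k\in F^*(c^k)\setminus H_s$. Take $\lambda_k\ge0$ such that $\lambda_kf(x^k)=0$ and $x^k$ minimizes $(c^k+\lambda_k\nabla f(x^k))'x$ over $Q$. Testing this at $\hat x$ gives

$$-\lambda_kf(\hat x)\le(c^k)'(\hat x-x^k).$$

By (B), we may therefore assume that $x^k\to\bar x\in F^*$, that $\lambda_k\to\lambda$, and that the same affine constraints are active at every $x^k$. The cone generated by their normals is closed. Hence every $x^k$, and also $\bar x$, minimizes $(c+\lambda\nabla f(\bar x))'x$ over $Q$, and $\lambda f(\bar x)=0$.

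It follows that $\bar x$ minimizes $c'x+\lambda f(x)$ over $Q$, with value $v(\mathrm P)$. Then so does $x^*$, and $\lambda f(x^*)=0$. A convex quadratic function has the same gradient at all its minimizers over a convex set, so $\lambda\nabla f(\bar x)=\lambda g$. Thus $\lambda\in\Lambda$ and $(c+\lambda g)'(x^k-x^*)=0$.

If $\lambda=\bar\lambda$, this says that $x^k\in R$. If $\lambda<\bar\lambda$, then $f(x^*)=0$, so $g'(x^k-x^*)\le f(x^k)\le0$ and

$$0\le(c+\bar\lambda g)'(x^k-x^*)=(\bar\lambda-\lambda)\,g'(x^k-x^*)\le0.$$

Again $x^k\in R$. This contradicts (a).

Conversely, suppose that $s$ is stably saturated and that (a) fails. We first show that $R$ contains a point where $f<0$. This is clear if $f(x^*)<0$, so let $f(x^*)=0$.

Suppose that $g'(x-x^*)\ge0$ on $R$. Each of the finitely many generators $d$ of the cone of feasible directions of $Q$ at $x^*$ satisfies $(c+\bar\lambda g)'d\ge0$, and $g'd\ge0$ whenever equality holds. So $\bar\lambda$ could be increased within $\Lambda$, which is impossible. Hence $g'(x-x^*)<0$ for some $x\in R$, and $f<0$ at the points of $]x^*,x]$ near $x^*$.

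Moving slightly toward a point of $R\setminus H_s$, we obtain $w\in R$ with $f(w)<0$ and $h(w)>0$. If $\bar\lambda=0$, then $w\in F^*$, contrary to strong saturation. Thus $\bar\lambda>0$ and $f(x^*)=0$. By complementary slackness, every $z\in L$ lies in $R$ and satisfies $g'(z-x^*)=0$.

Suppose that $M(z-x^*)\ne0_n$ for some $z\in L$. Then $f>0$ on $]x^*,z]$, whereas $f<0$ and $h>0$ on $]x^*,w]$. The segment joining $x^*+(z-x^*)/k$ to $x^*+(w-x^*)/k$ therefore contains a point $x^k\in R$ with $f(x^k)=0$ and $h(x^k)>0$. By (8),

$$c+\bar\lambda\big(g-\nabla f(x^k)\big)\in N(x^k),$$

and these vectors tend to $c$. This contradicts (2). Hence $M(z-x^*)=0_n$ on $L$, so $L=F^*\subset H_s$, and (b) holds. □

The class $\exists\mathbb R$ consists of the decision problems reducible in polynomial time to the existential theory of the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP. We use three published results.

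(D) Deciding whether a rational symmetric matrix $A$ is copositive, that is, whether $y'Ay\ge0$ for all $y\ge0$, is coNP-complete (Ref. 14).

(E) Given a sign $\pm1$ for each triple $i<j<l$ in $\{1,\dots,N\}$, deciding whether there are points $y^1,\dots,y^N\in\mathbb R^2$ for which every $\det(y^j-y^i,y^l-y^i)$ has the prescribed sign is $\exists\mathbb R$-complete (Refs. 15-17).

(F) Consider an existential formula with $k$ quantified variables and one free variable, whose polynomials have degree at most $\Delta\ge2$ and integer coefficients of bit size at most $\tau$. It is equivalent to a quantifier-free formula whose polynomials have degree $\Delta^{O(k)}$ and integer coefficients of bit size $\tau\Delta^{O(k)}$ (Ref. 18, Theorem 14.16).

**Proposition 6.2.** Let $c$ and the polynomials $f_i$ be rational, and let a rational Slater point and a rational optimal solution be part of the input. Deciding whether $s$ is stably saturated is:

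(i) solvable in polynomial time if at most one constraint is nonlinear;

(ii) coNP-hard if two constraints are nonlinear;

(iii) $\forall\mathbb R$-complete if the number of nonlinear constraints is unrestricted.

Both hardness statements hold even if $F$ is compact, the optimal solution is unique, $s$ is strongly saturated, $\|c\|=1$, and it is known that either $\rho_s=0$ or $\rho_s\ge1/\sqrt2$.

**Proof.** For a feasible system with $f_i(x)=x'M_ix+g_i'x+\gamma_i$, the recession cone is

$$O^+F=\{d\mid M_id=0_n,\ g_i'd\le0,\ i\in I\}.$$

So the condition $c\in\Omega$ can be tested by linear programming. In case (i), $\bar\lambda$ is the value of a linear program, and conditions (a) and (b) can be tested with $O(n)$ further linear programs. This proves (i).

*Hardness.* Let $Y$ be $\mathbb R^\ell$ or $\mathbb R^\ell_+$, and let $\psi_1,\dots,\psi_m$, with $m\ge1$, be rational quadratic forms on $\mathbb R^\ell$. Let $\kappa$ be one plus the sum of the absolute values of all their coefficients. Put

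$$p_0(y)=\kappa\|y\|^2,\qquad p_i(y)=\kappa\|y\|^2-\psi_i(y),\quad i=1,\dots,m.$$

All these forms are at least $\|y\|^2$. Consider the following problem in $x=(y,z,h)$, where constraint $s$ is $h\ge0$:

$$\begin{aligned}\inf\quad&z\\ \text{s.t.}\quad&y\in Y,\quad h\ge0,\quad z\le1,\\ &z\ge p_0(y)-h,\\ &z\ge p_i(y)+h,\quad i=1,\dots,m.\end{aligned}$$

Feasible points satisfy $\|y\|^2+h\le z\le1$. Thus $F$ is compact, the origin is the only optimal solution, and $s$ is strongly saturated. A Slater point is given by $z=1/2$, $h=1/4$ and $y_j=1/(4\kappa\ell)$ for all $j$.

Suppose that no $y\in Y$ makes all $\psi_i(y)$ positive. Then $p_0\le\max_{i\ge1}p_i$ on $Y$. For every feasible $(y,z,h)$, the point $(y,z-h,0)$ therefore belongs to $G_s$. It lowers the cost by $h$ and lies at distance $\sqrt2\,h$. Proposition 3.2 gives $\rho_s\ge1/\sqrt2$.

Suppose instead that $y\in Y$ makes all $\psi_i(y)$ positive, and let $\psi_j(y)$ be the smallest of these values. Define

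$$y^k=y/k,\qquad h_k=\tfrac12\psi_j(y^k)>0,\qquad z_k=p_0(y^k)-h_k.$$

For large $k$, the point $x^k=(y^k,z_k,h_k)$ lies in $F\setminus G_s$, and the constraints involving $p_0$ and $p_j$ are both active there. Hence $N(x^k)$ contains

$$\tfrac12\big(-\nabla p_0(y^k),\,1,\,1\big)+\tfrac12\big(-\nabla p_j(y^k),\,1,\,-1\big),$$

which tends to $c=(0,1,0)$. By (2), $\rho_s=0$.

With $Y=\mathbb R^\ell_+$, $m=1$ and $\psi_1(y)=-y'Ay$, stable saturation is thus equivalent to the copositivity of $A$. This proves (ii). The signed determinants in (E) are quadratic forms on $Y=\mathbb R^{2N}$. Taking them as the $\psi_i$ proves the hardness in (iii).

*Membership.* We may assume that $c\in\Omega$. Let

$$\beta=\inf_{x\in F\setminus G_s}\operatorname{dist}(c,N(x))^2,$$

which is finite because $\hat x\in F\setminus G_s$. By (2), stable saturation fails exactly when $\beta=0$. By (8), the inequality $\beta<\varepsilon$ is expressed by the formula

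$$\exists\,x,\lambda:\quad x\in F,\quad h(x)>0,\quad\lambda\ge0,\quad\lambda_if_i(x)=0\ \ (i\in I),\quad\Big\|c+\sum_i\lambda_i\nabla f_i(x)\Big\|^2<\varepsilon.$$

Clear denominators and apply (F), with $\Delta=4$. The endpoint $\beta$ of the interval defined by this formula must be a root of one of the resulting nonzero polynomials. By Cauchy's root bound, either $\beta=0$ or $\beta\ge\varepsilon_0=2^{-2^p}$, where $p$ is a fixed polynomial in the input size.

Therefore $\beta=0$ if and only if the formula holds with $\varepsilon=\varepsilon_0$. The number $\varepsilon_0$ is defined from $1/2$ by $p$ successive squarings, so failure of stable saturation belongs to $\exists\mathbb R$. This elimination of an infinitesimal is a standard device; compare Ref. 19. □

## 7. Perturbation of All the Data

A simple criterion reappears when the constraints are perturbed as well. Let $\mathrm P_s$ be the problem obtained from P by deleting constraint $s$. A *strong Slater point* is a point $\hat x$ with $\inf_{t\in T}(a_t'\hat x-b_t)>0$. The compactness argument below is the usual one in the stability theory of Refs. 11 and 20.

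**Proposition 7.1.** For every consistent problem P, the following statements are equivalent:

(i) There is $\varepsilon>0$ such that the constraint with index $s$ is saturated in every problem whose data satisfy $\|\tilde c-c\|<\varepsilon$ and $\sup_t\|(\tilde a_t,\tilde b_t)-(a_t,b_t)\|<\varepsilon$.

(ii) There is a strong Slater point, and (i) holds when only $c$ and $b_s$ are perturbed.

(iii) There is a strong Slater point, $F^*$ is nonempty and bounded, and $v(\mathrm P_s)<v(\mathrm P)$.

**Proof.** (i)⇒(ii). The system with right-hand sides $b_t+\varepsilon/2$ is consistent, and its solutions are strong Slater points.

(ii)⇒(iii). By Proposition 3.1, $F^*$ is nonempty and bounded. Let $\hat{\mathrm P}$ be the problem obtained by lowering $b_s$ by $\varepsilon/2$. Its constraint $s$ is stably saturated, hence strongly saturated. The points of $F^*$ are feasible for $\hat{\mathrm P}$ and have positive slack in that constraint, so they are not optimal for $\hat{\mathrm P}$. Hence $v(\mathrm P_s)\le v(\hat{\mathrm P})<v(\mathrm P)$.

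(iii)⇒(i). Let $\hat x$ be a strong Slater point. Take $z$ feasible for $\mathrm P_s$ with $c'z<v(\mathrm P)$. After moving $z$ slightly toward $\hat x$, we may also assume that $\inf_{t\ne s}(a_t'z-b_t)>0$.

Let $\mathrm P^k$, with costs $c^k$, be any sequence of problems whose data converge uniformly to those of P. For large $k$, the point $\hat x$ is feasible for $\mathrm P^k$, and $z$ satisfies all its constraints with $t\ne s$.

The sets of feasible points of $\mathrm P^k$ with $(c^k)'x\le(c^k)'\hat x$ are eventually contained in a fixed ball. Otherwise, normalizing an unbounded sequence of such points would give a unit vector $d$ with $c'd\le0$ and $a_t'd\ge0$ for all $t$, contrary to $c\in\Omega$.

Thus $\mathrm P^k$ has an optimal solution $x^k$ for large $k$. The sequence $\{x^k\}$ is bounded and its cluster points lie in $F$, so eventually $(c^k)'x^k>(c^k)'z$. If constraint $s$ were not binding at $x^k$, a short step toward $z$ would preserve feasibility and lower the cost. Hence $s$ is saturated in $\mathrm P^k$ for all large $k$, and (i) follows. □

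In the problems used for the hardness part of Proposition 6.2, $v(\mathrm P_s)=v(\mathrm P)=0$. Their difficulty comes from a constraint that can be deleted without changing the value and may nevertheless be binding for every nearby cost.

## References

1. BOOT, J. C. G., *On Trivial and Binding Constraints in Programming Problems*, Management Science, Vol. 8, pp. 419-441, 1962.
2. KARWAN, M., LOTFI, V., TELGEN, J., and ZIONTS, S., *Redundancy in Mathematical Programming*, Springer, Berlin, 1983.
3. GOBERNA, M. A., JORNET, V., and MOLINA, M., *Saturation in Linear Optimization*, Journal of Optimization Theory and Applications, Vol. 117, pp. 327-348, 2003.
4. GOBERNA, M. A., JORNET, V., and MOLINA, M., *Uniform Saturation in Linear Inequality Systems*, Top, Vol. 13, 2005.
5. BURKE, J. V., and MORÉ, J. J., *Exposing Constraints*, SIAM Journal on Optimization, Vol. 4, pp. 573-595, 1994.
6. DRUSVYATSKIY, D., and LEWIS, A. S., *Optimality, Identifiability, and Sensitivity*, Mathematical Programming, Vol. 147, pp. 467-498, 2014.
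7. LEWIS, A. S., and TIAN, T., *Identifiability, the KL Property in Metric Spaces, and Subgradient Curves*, arXiv:2205.02868, 2022.
8. BURKE, J. V., and FERRIS, M. C., *Weak Sharp Minima in Mathematical Programming*, SIAM Journal on Control and Optimization, Vol. 31, pp. 1340-1359, 1993.
9. FRIEDLANDER, M. P., *Smoothed Analysis of Stability Radii over 0/1 Polytopes*, arXiv:2611.01584, 2026.
10. DURIER, R., *On Locally Polyhedral Convex Functions*, Trends in Mathematical Optimization, Birkhäuser, Basel, pp. 55-66, 1988.
11. GOBERNA, M. A., and LÓPEZ, M. A., *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.
12. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, 1970.
13. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263-265, 1952.
14. MURTY, K. G., and KABADI, S. N., *Some NP-Complete Problems in Quadratic and Nonlinear Programming*, Mathematical Programming, Vol. 39, pp. 117-129, 1987.
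15. MNËV, N. E., *The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties*, Lecture Notes in Mathematics, Vol. 1346, Springer, Berlin, pp. 527-543, 1988.
16. SHOR, P. W., *Stretchability of Pseudolines Is NP-Hard*, Applied Geometry and Discrete Mathematics, American Mathematical Society, Providence, pp. 531-554, 1991.
17. MATOUŠEK, J., *Intersection Graphs of Segments and $\exists\mathbb R$*, arXiv:1406.2636, 2014.
18. BASU, S., POLLACK, R., and ROY, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd Edition, Springer, Berlin, 2006.
19. BÜRGISSER, P., and CUCKER, F., *Exotic Quantifiers, Complexity Classes, and Complete Problems*, Foundations of Computational Mathematics, Vol. 9, pp. 135-170, 2009.
20. CÁNOVAS, M. J., LÓPEZ, M. A., PARRA, J., and TODOROV, M. I., *Stability and Well-Posedness in Linear Semi-Infinite Programming*, SIAM Journal on Optimization, Vol. 10, pp. 82-98, 1999.
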